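# The Smallest Determinant Tests for Strong Stability of Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang, Sun, and Sun characterized the strong stability of a solution to a continuously differentiable complementarity problem on the cone of real positive semidefinite matrices by the signs of certain determinants, one for each limiting Jacobian of the projector onto the cone. If strict complementarity fails in $\nu\ge 2$ eigenvalues, these Jacobians fall into infinitely many orbits of the orthogonal group. We determine how many of them can be discarded. The least number of orbits on which a common nonzero sign guarantees strong stability, for all such problems, is exactly $2\lfloor \nu/2\rfloor+2$, except that it is five when $\nu=3$. The orbits can be chosen so that the determinants are nested principal minors, as in Sylvester's criterion. Among the Jacobians that arise when $r$ of the $\nu$ eigenvalues become positive and the others negative, the least Hausdorff dimension of the set to be tested is exactly $2r(\nu-r)-\min\{r,\nu-r\}$. We also identify the Jacobians that no test can omit.

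## 1 Introduction

On a polyhedral set, the strong regularity of Robinson [10] and the closely related strong stability of Kojima [6] are decided by finitely many determinants [10, 11]. For a complementarity problem on the nonnegative orthant with $\nu$ degenerate indices, there are $2^\nu$ such determinants, one for each coordinate projector on $\Re^\nu$, and they must share a nonzero sign. Up to a permutation of the coordinates, these projectors are of $\nu+1$ kinds.

Pang, Sun, and Sun [9] extended this criterion to the semidefinite complementarity problem (SDCP). They replace the coordinate projectors by the set $\mathcal V$ of limiting Jacobians, at the origin, of the projector onto the semidefinite cone of order $\nu$, and they require the common sign to equal a topological index. For $\nu\ge2$, the set $\mathcal V$ has infinitely many kinds of elements, even after orthogonal changes of basis are factored out. We ask how much of $\mathcal V$ the criterion really needs.

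### Determinant criteria on the semidefinite cone

The sharpest known simplifications concern optimization problems. At a local minimizer of a nonlinear semidefinite program, strong regularity amounts to constraint nondegeneracy and the strong second-order sufficient condition [12], and also to the Aubin property [2]. For a linear semidefinite program, it amounts to the nonsingularity of the B-subdifferential [1]. These results depend on symmetry and optimality, which a general SDCP lacks.

Without such assumptions, Ma and Sun [8] recently proved an index theorem and deduced that the Aubin property implies strong regularity on $C^2$-cone reducible sets. Their work removes the need for the index in [9]. The resulting coderivative criterion, computed from the formulas of Ding, Sun, and Ye [4], still runs through all the limiting Jacobians. Gowda, Sznajder, and Tao [5] studied the most direct analogue of the coordinate projectors, namely the projectors onto the spans of the faces of the cone. Positivity of the corresponding minors is necessary for unique Lipschitzian solvability, but it is not sufficient.

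We call a subset of $\mathcal V$ a *test family* if a common nonzero sign of the determinants on that subset always implies strong stability. Our main result, Theorem 15, gives the least number of orbits in a test family, the least dimension of its intersection with each component of $\mathcal V$, and the intersection of all test families. Apart from the case $\nu=3$, the number of orbits is $\nu+1$ for odd $\nu$, just as for the orthant, and $\nu+2$ for even $\nu$. The faces, however, have to be replaced by other subspaces, essentially those of the matrices that vanish below an antidiagonal (Theorem 12).

For the upper bound, we first pass from $\mathcal V$ to $2^\nu$ orbits of orthogonal projectors. We then show that rotations of the underlying basis force relations among their determinants, which leave only a linear number of orbits to be tested. The lower bounds come from monotone affine problems built from pairs of symmetric matrices with a nilpotent product. Two of our tools are borrowed. The use of a determinant that is affine in each of several parameters is classical for P-matrices [3], and the dimension count in Theorem 14 is an elementary instance of the theory of nilpotent orbits of Kostant and Rallis [7].

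## 2 The SDCP and Its Determinant Function

This section recalls what we need from [9] and defines test families. Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$ with the Frobenius inner product, and let $Z_+=\Pi_n(Z)$ be the projection of $Z$ onto the semidefinite cone $\mathcal S^n_+$. The SDCP is

$$\mathcal S^n_+\ni X\perp F(X)\in\mathcal S^n_+ .$$

Throughout, $F$ is continuously differentiable near a solution $X^*$, and $Z^*\equiv X^*-F(X^*)$. By [9, Theorem 3], $X^*$ is strongly stable, or equivalently strongly regular, if and only if the normal map $Z\mapsto F(Z_+)+Z-Z_+$ is a locally Lipschitz homeomorphism near $Z^*$.

The projector $\Pi_\nu$ is differentiable exactly at the nonsingular matrices $Z=Q\,\mathrm{diag}(\theta)Q^T$, with $Q$ orthogonal. There,

$$J\Pi_\nu(Z)H=Q\,(\Gamma\circ Q^THQ)\,Q^T,\qquad \Gamma_{ij}=\frac{\max\{\theta_i,0\}+\max\{\theta_j,0\}}{|\theta_i|+|\theta_j|}, \tag{1}$$

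where $\circ$ is the entrywise product. The B-subdifferential $\mathcal V\equiv\partial_B\Pi_\nu(0)$ is the closure of the set of these operators. Every $V\in\mathcal V$ is self-adjoint with spectrum in $[0,1]$, so

$$\langle VH,VH-H\rangle\le0\qquad\forall\,H\in\mathcal S^\nu. \tag{2}$$

Let $\mathcal V_r$ be the closure of the set of operators (1) for which $Z$ has $r$ positive eigenvalues. It is connected, because the matrices of a given inertia form a connected set. For $V\in\mathcal V_r$ we have $r=\mathrm{tr}\,V(I)$, and we call $r$ the *weight* of $V$. The *orbit* of $V$ consists of the operators $H\mapsto QV(Q^THQ)Q^T$ with $Q$ orthogonal. They all have the same weight.

After an orthogonal congruence we may, and do, assume that $Z^*=\mathrm{diag}(\lambda)$. Let $\alpha,\beta,\gamma$ index the positive, zero, and negative $\lambda_i$, and put $\nu\equiv|\beta|$. Extend a linear operator $V$ on $\mathcal S^\nu$ to an operator $\hat V$ on $\mathcal S^n$ by setting $(\hat VH)_{\beta\beta}\equiv V(H_{\beta\beta})$ and

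$$(\hat VH)_{ij}\equiv u_{ij}H_{ij},\qquad u_{ij}\equiv\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|},\qquad (i,j)\notin\beta\times\beta .$$

Consider any map $\Phi(Z)=G(Z_+,Z)$ from $\mathcal S^n$ to $\mathcal S^n$ with $G$ continuously differentiable. With $J_1G$ and $J_2G$ denoting the partial derivatives at $(Z^*_+,Z^*)$, define the *determinant function*

$$\delta(V)\equiv\det\,(J_1G\,\hat V+J_2G).$$

For the normal map, $\delta(V)=\det(JF(X^*)\hat V+I-\hat V)$. The next statement collects Theorem 6, Propositions 7 and 9, and the first assertion of Lemma 11 in [9].

**Theorem 1 (Pang, Sun, and Sun)** We have $\partial_B\Phi(Z^*)=\{J_1G\,\hat V+J_2G: V\in\mathcal V\}$. The directional derivative $\Phi'(Z^*;\cdot)$ is given by the same expression with $\Pi_\nu$ in place of $V$. Moreover, the following statements are equivalent:

(a) $\Phi$ is a locally Lipschitz homeomorphism near $Z^*$;

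(b) $\Phi'(Z^*;\cdot)$ is a globally Lipschitz homeomorphism;

(c) $\mathrm{sgn}\,\delta(V)=\mathrm{ind}(\Phi-\Phi(Z^*),Z^*)=\pm1$ for every $V\in\mathcal V$.

The entries outside the $\beta\beta$ block can be eliminated.

**Lemma 2** If $\nu\ge1$, there are linear operators $A,B$ on $\mathcal S^\nu$ such that

$$\delta(V)=\det\,(AV+B(I-V)) \tag{3}$$

for all $V$, and such that $\Phi'(Z^*;\cdot)$ is a globally Lipschitz homeomorphism if and only if $\Psi(H)\equiv AH_++B(H-H_+)$ is one.

**Proof.** Write an element of $\mathcal S^n$ as $(H,w)$, where $H$ is its $\beta\beta$ block. The operator $J_1G\,\hat V+J_2G$ has the form $(H,w)\mapsto A_0VH+B_0(H-VH)+Cw$. If $C$ is not injective, take $A=B=0$. Otherwise, compose with an operator of determinant one that sends $Cw$ to $(0,w)$. The result is block triangular, and its first block defines $A$ and $B$. The directional derivative takes the same triangular form, with first component $\Psi$. Q.E.D.

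The index in Theorem 1(c) can be dropped. This is essentially contained in the work of Ma and Sun [8]; we include a short proof for the case at hand.

**Proposition 3** The statements of Theorem 1 hold if and only if $\delta$ has a constant nonzero sign on $\mathcal V$.

**Proof.** Necessity is part of Theorem 1. We prove sufficiency by induction on $\nu$, the case $\nu=0$ being the classical inverse function theorem. For $\nu\ge1$ it is enough to treat the map $\Psi$ of Lemma 2. If $\nu=1$, it is piecewise linear with two slopes of the same sign.

Let $\nu\ge2$ and $H\ne0$. By positive homogeneity, $\partial_B\Psi(H)\subseteq\partial_B\Psi(0)$. Since $H$ has fewer than $\nu$ zero eigenvalues, the induction hypothesis shows that $\Psi$ is a local homeomorphism at $H$. In particular $\Psi(H)\ne0$, for otherwise $\Psi$ would vanish on a ray. Thus $\Psi$ is a proper local homeomorphism of $\mathcal S^\nu\setminus\{0\}$ into itself, and hence a covering map. This space is simply connected because $\dim\mathcal S^\nu\ge3$. So $\Psi$ is a homeomorphism, and its index is the sign of its Jacobian at $I$, which is the common sign of $\delta$. Now apply Theorem 1 to $\Psi$ at the origin. Q.E.D.

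**Definition 4** Let $\nu\ge1$. A set $\mathcal T\subseteq\mathcal V$ is a *test family* if the following holds for every SDCP of any order $n$, and every solution $X^*$ as above with $|\beta|=\nu$: whenever $\delta$ has a constant nonzero sign on $\mathcal T$, the solution $X^*$ is strongly stable.

By Proposition 3, $\mathcal V$ is a test family, and every test family gives a necessary and sufficient condition for strong stability.

## 3 Staircase Projectors

In this section and the next, $\delta$ is any function of the form (3). We write $x\vee y\equiv xy^T+yx^T$. A *word* is an element $s\in\{+,-\}^\nu$. Its *weight* is its number of plus signs, and a *run* is a maximal block of consecutive equal letters. Given a word $s$ and an orthogonal matrix $Q=[q_1\cdots q_\nu]$, the *staircase projector* $P(s,Q)$ is the orthogonal projector of $\mathcal S^\nu$ onto

$$\mathrm{span}\{q_i\vee q_j: i\le j,\ s_i=+\}\;=\;\mathrm{span}\{q_i\vee q_j:\omega_i+\omega_j>0\}. \tag{4}$$

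Here $\omega$ is any vector with signs $s$ and $|\omega_1|>\dots>|\omega_\nu|>0$.

Taking $\theta_i=s_it^i$ in (1) and letting $t\downarrow0$, we see that $P(s,Q)$ belongs to $\mathcal V$ and has the same weight as $s$. As $Q$ varies, these projectors form an orbit $\mathcal P(s)$. Changing the sign of a column of $Q$ does not affect $P(s,Q)$, so $\mathcal P(s)$ is compact and connected. Two further properties are immediate from (4).

(P1) Rotating the vectors $q_i$ within one run of $s$ does not change $P(s,Q)$.

(P2) If $s_i=-$ and $s_{i+1}=+$, then exchanging these letters, together with $q_i$ and $q_{i+1}$, adds the single direction $q_i\vee q_{i+1}$ to the range. Changing a final $-$ into $+$ adds the single direction $q_\nu\vee q_\nu$.

For a linear operator $V$ on $\mathcal S^\nu$, put

$$\mathcal G(V)\equiv\{(VH,VH-H):H\in\mathcal S^\nu\}.$$

Then $\delta(V)=0$ if and only if $AU=BW$ for some nonzero $(U,W)\in\mathcal G(V)$. A nonsingular matrix $g$ acts on pairs by

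$$g\cdot(U,W)\equiv(gUg^T,\ g^{-T}Wg^{-1}),$$

and this action preserves $\langle U,W\rangle$.

**Lemma 5** If $P\in\mathcal P(s)$ and $g$ is nonsingular, then $g\cdot\mathcal G(P)=\mathcal G(P')$ for some $P'\in\mathcal P(s)$.

**Proof.** Let $\mathcal R$ be the range of $P=P(s,Q)$. Then $\mathcal G(P)=\mathcal R\times\mathcal R^\perp$, and its image is $(g\mathcal Rg^T)\times(g\mathcal Rg^T)^\perp$. Orthonormalize the vectors $gq_i$ in the order of decreasing $\omega_i$. This gives an orthogonal $Q'$ with $gq_i\in\mathrm{span}\{q'_j:\omega_j\ge\omega_i\}$. By (4), $g\mathcal Rg^T$ is contained in the range of $P(s,Q')$, and the two spaces have equal dimensions. Q.E.D.

**Lemma 6** If $\delta$ has the same nonzero sign at all staircase projectors, then it has that sign on $\mathcal V$.

**Proof.** First let $V$ be an operator (1), and suppose that $AU=BW$ for a nonzero $(U,W)\in\mathcal G(V)$. Let $g\equiv Q\,\mathrm{diag}(g_i)$, where $g_i=\theta_i^{1/2}$ if $\theta_i>0$ and $g_i=|\theta_i|^{-1/2}$ otherwise. Partition the indices according to the sign of $\theta_i$, with the positive ones first. By (1), $(U,W)=g\cdot(U_0,W_0)$, where

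$$U_0=\begin{bmatrix}*&C\\ C^T&0\end{bmatrix},\qquad W_0=\begin{bmatrix}0&-C\\ -C^T&*\end{bmatrix}.$$

Multiplying $g$ on the right by a block diagonal orthogonal matrix, we may assume that $C$ is a rectangular diagonal matrix. Let $m$ be the smaller block size. After a further permutation, the signs of the indices form a word $s$ consisting of $(+-)^m$ followed by a constant word. The only entries of $U_0$ and $W_0$ that can be nonzero between indices of opposite signs are then those joining $2l-1$ and $2l$, for $1\le l\le m$.

For $\tau\in[0,1]^m$, let $D_\tau$ multiply $e_{2l-1}\vee e_{2l}$ by $\tau_l$ and agree with $P(s,I)$ on all other matrices $e_i\vee e_j$. At the center of the cube, $(U_0,W_0)\in\mathcal G(D_\tau)$. At every vertex, $D_\tau$ is a staircase projector by (P2). Define

$$\varphi(\tau)\equiv\det\left[H\mapsto A\big(g(D_\tau H)g^T\big)-B\big(g^{-T}(D_\tau H-H)g^{-1}\big)\right],$$

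and let $\psi(\tau)$ be the same determinant with $A=B=I$.

The function $\psi$ has no zero on the cube. Indeed, if $g(D_\tau H)g^T=g^{-T}(D_\tau H-H)g^{-1}$, the squared norm of this matrix is $\langle D_\tau H,D_\tau H-H\rangle\le0$, which forces $H=0$. At a vertex, Lemma 5 gives $g\cdot\mathcal G(D_\tau)=\mathcal G(P_\tau)$ for a staircase projector $P_\tau$, whence $\varphi(\tau)=\delta(P_\tau)\psi(\tau)$. Thus $\varphi$ has the same nonzero sign at all vertices. But $\varphi$ is affine in each $\tau_l$ and vanishes at the center, a contradiction.

Now let $V\in\mathcal V$ be arbitrary, and suppose that $(AV+B(I-V))H=0$ with $H\neq0$. Choose operators $V_k\to V$ of the form (1). There are linear operators $\Delta_k\to0$ with $\Delta_kH=(AV_k+B(I-V_k))H$. The determinant function of the pair $(A-\Delta_k,B-\Delta_k)$ vanishes at $V_k$. By compactness, it satisfies the hypothesis of the lemma for large $k$, contrary to the first part of the proof.

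Hence $\delta$ has no zero on $\mathcal V$. Each $\mathcal V_r$ is connected and contains a staircase projector, so the conclusion follows. Q.E.D.

## 4 Relations among the Staircase Determinants

We show first that the nonvanishing of $\delta$ on a few orbits implies its nonvanishing on all the $\mathcal P(s)$. We then show that the $2^\nu$ signs are almost completely determined. Below, $a$ and $b$ are the two letters in either order, and $u$ and $v$ are possibly empty strings.

For a subspace $\mathcal E\subseteq\mathcal S^\nu$ with orthogonal projector $E$, let $R|_{\mathcal E}$ denote the compression $ER:\mathcal E\to\mathcal E$ of an operator $R$. If $\delta(P)\ne0$, then (3) gives

$$\delta(P+E)=\delta(P)\,\det\big(R_P|_{\mathcal E}\big),\qquad R_P\equiv I+(AP+B(I-P))^{-1}(A-B). \tag{5}$$

### 4.1 Nonsingularity

Call a word $s$ *regular* if $\delta$ has no zero on $\mathcal P(s)$. In that case $\delta$ has a constant sign $\varepsilon(s)$ there.

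**Lemma 7** If $u\,aba\,v$ is regular, then $u\,aab\,v$ and $u\,baa\,v$ are regular and have the same sign.

**Proof.** Fix the basis vectors at the positions of $u$ and $v$. Split the remaining three-dimensional space into the span of a unit vector $x$, which carries the letter $b$, and the orthogonal plane $Y$, which carries the two letters $a$. Let $E$ be the orthogonal projector onto the plane $\mathcal E\equiv\{x\vee y:y\in Y\}$.

By (P1) and (P2), the resulting projectors of the words $u\,aab\,v$ and $u\,baa\,v$ are $P$ and $P+E$ in some order. Every projector of these two words arises in this way. Moreover,

$$P+E_e\in\mathcal P(u\,aba\,v)\qquad\text{for every nonzero } e\in\mathcal E,$$

where $E_e$ is the orthogonal projector onto the line through $e$.

Given $H$, we can choose $e$ so that $E_eH=0$, and we can also choose $e$ so that $E_eH=EH$. Therefore each pair in $\mathcal G(P)$ or $\mathcal G(P+E)$ lies in some $\mathcal G(P+E_e)$. It follows that $\delta(P)$ and $\delta(P+E)$ are nonzero.

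By (5), $\langle e,R_Pe\rangle\ne0$ for all nonzero $e\in\mathcal E$. So $R_P|_{\mathcal E}$ is a $2\times2$ matrix with a definite symmetric part, and its determinant is positive. By (5) again, $\delta(P)\delta(P+E)>0$. Q.E.D.

Call a word *spread* if it is alternating or has the form

$$a^{g_0}\,b\,a^{g_1}\,b\cdots b\,a^{g_m},\qquad m\ge0,\quad g_0,\dots,g_m\ge1. \tag{6}$$

These are the words with the largest number of runs for their weight. The spread words of weight $r\ne\nu/2$ all have the form (6), with $b$ the less frequent letter. Those of weight $\nu/2$ are the two alternating words. We call a set of words *complete* if it contains both alternating words and a spread word of every weight.

**Lemma 8** If the words of a complete set are regular, then all words are regular.

**Proof.** In a regular word (6), Lemma 7 allows us to move a letter $a$ across any $b$. Any two words (6) of the same weight are joined by such moves through words of the form (6). Hence all spread words are regular.

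For the other words we use downward induction on the number of runs. A word $s$ that is not spread contains a factor $aa$. Since $s$ is not of the form (6), either some $b$ to the right of this factor is not followed by $a$, or some $b$ to its left is not preceded by $a$. The two cases are mirror images, and we treat the first.

Take the first such $b$ and the last factor $aa$ before it. They delimit a factor $a(ab)^j$, with $j\ge1$, which is followed by $b$ or by the end of the word. Replacing this factor by $(ab)^ja$ gives a word with more runs, which is therefore regular. We recover $s$ from it by $j$ replacements of $aba$ by $aab$. So $s$ is regular by Lemma 7. Q.E.D.

### 4.2 Signs

**Lemma 9** Suppose that all words are regular. Let $s$ have the factor $-+$ at positions $i,i+1$, and let $s'$ be obtained by exchanging these letters. Let $s''$ be obtained from $s$ in one of two ways:

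(i) by changing a final $-$ into $+$;

(ii) provided $\nu\ge5$, by exchanging another factor $-+$, at positions $j,j+1$.

If $s'''$ results from making both changes, then $\varepsilon(s)\varepsilon(s')=\varepsilon(s'')\varepsilon(s''')$.

**Proof.** For $Q\in SO(\nu)$, let $P\equiv P(s,Q)$ and $e\equiv q_i\vee q_{i+1}$. Let $f\equiv q_\nu\vee q_\nu$ in case (i), and $f\equiv q_j\vee q_{j+1}$ in case (ii). By (P2), the operators $P+E_e$, $P+E_f$, and $P+E_e+E_f$ are staircase projectors of $s'$, $s''$, and $s'''$.

Take $l=\nu$ in case (i), and any $l\notin\{i,i+1,j,j+1\}$ in case (ii). Changing the signs of $q_i$ and $q_l$ keeps $Q$ in $SO(\nu)$, leaves $P$ and $f$ unchanged, and reverses $e$. Since $SO(\nu)$ is connected, the continuous function $Q\mapsto\langle e,R_Pf\rangle$ has a zero. At such a $Q$, the compression of $R_P$ to $\mathrm{span}\{e,f\}$ is triangular, and (5) yields

$$\delta(P)\,\delta(P+E_e+E_f)=\delta(P+E_e)\,\delta(P+E_f).$$

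Taking signs completes the proof. Q.E.D.

**Proposition 10** Suppose that $\delta$ has the same nonzero sign on the orbits of all the words in a complete set. Then all words are regular, and there is a $\kappa\in\{1,-1\}$ such that every exchange of two adjacent different letters multiplies $\varepsilon$ by $\kappa$. If $\kappa=1$, then $\delta$ has a constant nonzero sign on $\mathcal V$.

**Proof.** Regularity follows from Lemma 8. By Lemma 7, exchanging the letters at positions $i$ and $i+2$ never changes $\varepsilon$. Hence $\varepsilon(s)=\varepsilon(x,y)$ depends only on the number $x$ of plus signs at positions congruent to $\nu$ modulo 2 and the number $y$ of plus signs at the other positions. An exchange of adjacent different letters therefore multiplies $\varepsilon$ by one of the numbers

$$\kappa(x,y)\equiv\varepsilon(x+1,y)\,\varepsilon(x,y+1),\qquad 0\le x<\lceil\nu/2\rceil,\quad 0\le y<\lfloor\nu/2\rfloor .$$

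We claim that, whenever both sides are defined,

$$\kappa(x,y)=\kappa(x+1,y)\qquad\text{and}\qquad\kappa(x+1,y)=\kappa(x,y+1).$$

The first identity is Lemma 9(i), applied to a word that ends in $-+-$ and has the counts $(x,y)$ at its other positions. For $\nu\ge5$, the second is Lemma 9(ii), applied in the same way to a word that begins with $-+-+$. For $\nu=4$, the only instance of the second identity reads $\varepsilon(2,0)=\varepsilon(0,2)$. This holds by hypothesis, since these are the two alternating words. For $\nu\le3$ there is no instance. Thus all the $\kappa(x,y)$ are equal. (For $\nu=1$, take $\kappa=1$.)

If $\kappa=1$, then $\varepsilon(s)$ depends only on the weight of $s$. A complete set contains a word of each weight, so $\varepsilon$ is constant, and Lemma 6 applies. Q.E.D.

One additional determinant is enough to exclude $\kappa=-1$. To do without it, we use a fact about $\mathcal S^2$, whose semidefinite cone is a Lorentz cone. Hypotheses of this kind occur in the work of Yang and Yuan [13] on the Lorentz cone.

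**Lemma 11** Let $R$ be a nonsingular operator on $\mathcal S^2$. If $\langle U,RU\rangle>0$ and $\langle U,R^{-1}U\rangle>0$ for every $U$ of rank one, then $\det R>0$.

**Proof.** The operator $LU\equiv(\mathrm{tr}\,U)I-U$ is a self-adjoint involution of determinant one that preserves rank. The form $[U,U']\equiv\langle U,LU'\rangle$ has signature $(1,2)$, and its nonzero null vectors are the matrices of rank one. With $T\equiv LR$, the hypothesis says that

$$[U,TU]>0\quad\text{and}\quad[U,T^{-1}U]>0\qquad\text{for every null }U\ne0. \tag{7}$$

Suppose that $\det T<0$, and let $-\mu<0$ be the least real eigenvalue of $T$. The kernel of a corresponding left eigenvector is an invariant plane $\mathcal Y$. Let the restriction of $T$ to $\mathcal Y$ have trace $2c$ and determinant $d$. Then $d>0$.

On $\mathcal Y$ we have $T+dT^{-1}=2cI$, so by (7) this plane contains no nonzero null vector. The form is therefore negative definite on $\mathcal Y$. Choose a basis $U_0,U_1,U_2$ that is orthogonal for the form, with $U_1,U_2\in\mathcal Y$, $[U_0,U_0]=1$, and $[U_1,U_1]=[U_2,U_2]=-1$. Averaging (7) over the four null vectors $U_0\pm U_1$ and $U_0\pm U_2$ gives

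$$-\mu-c>0,\qquad -1/\mu-c/d>0 .$$

Hence $d<-c\mu<c^2$. The eigenvalues of $T$ on $\mathcal Y$ are thus real, with mean $c<-\mu$. This contradicts the choice of $\mu$. Q.E.D.

## 5 The Smallest Test Families

We return to the SDCP. We first construct small test families and then prove that they cannot be improved.

### 5.1 A criterion by nested minors

For an orthogonal matrix $Q$ of order $\nu$ and $1\le k\le2\nu$, let $E_k(Q)$ be the orthogonal projector onto

$$\mathrm{span}\{q_i\vee q_j:\ i+j\le k\}.$$

These projectors increase from $E_1(Q)=0$ to $E_{2\nu}(Q)=I$. Put

$$\mathcal K\equiv\{k\text{ odd}:1\le k\le\nu+1\}\ \cup\ \{k\text{ even}:\nu\le k\le2\nu\},$$

a set of $2\lfloor\nu/2\rfloor+2$ elements. For $\nu\ge4$, let $E'(Q)$ be the orthogonal projector onto $\mathrm{span}\{q_1\vee q_j:j\le3\}$. It lies between $E_3(Q)$ and $E_4(Q)$.

**Theorem 12** Let $F$ be continuously differentiable near a solution $X^*$ of the SDCP, and let $\nu=|\beta|\ge1$. The following statements, in which $Q$ ranges over all orthogonal matrices of order $\nu$, are equivalent.

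(a) $X^*$ is strongly stable.

(b) The numbers $\delta(E_k(Q))$, $1\le k\le2\nu$, have a common nonzero sign.

(c) The numbers $\delta(E_k(Q))$, $k\in\mathcal K$, and the single number $\delta(E_2(I))$ have a common nonzero sign.

If $\nu\ge4$, they are also equivalent to the next statement.

(d) The numbers $\delta(E_k(Q))$, $k\in\mathcal K\setminus\{3\}$, and $\delta(E'(Q))$ have a common nonzero sign.

**Proof.** The condition $i+j\le k$ reads $\omega_i+\omega_j>0$ for $\omega_i=k/2+1/4-i$. Sorting these numbers by decreasing absolute value shows that $E_k(Q)$ is a staircase projector. Put $r\equiv\lfloor k/2\rfloor$ and $m\equiv\min\{r,\nu-r\}$. The word of $E_k(Q)$ has weight $r$ and equals

$$a^{|\nu-2r|}(+-)^m\ \ \text{for odd }k,\qquad a^{|\nu-2r|}(-+)^m\ \ \text{for even }k, \tag{8}$$

where $a$ is the more frequent letter. Likewise, $E'(Q)$ has the word $(-)^{\nu-3}{+}{-}{-}$. So (a) implies the other statements by Theorem 1, and clearly (b) implies (c).

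The words (8) with $k\in\mathcal K$ form a complete set. Under (c), Proposition 10 therefore applies. For $\nu\ge2$ we have $3\in\mathcal K$, and the words of $E_2$ and $E_3$ differ by one adjacent exchange. Thus $\kappa=1$, and (a) follows from Proposition 3.

Now let $\nu\ge4$, and assume (d) with common sign $\sigma$. The word of $E'$ is spread and has weight one, so Proposition 10 applies again. Suppose that $\kappa=-1$, and put $u\equiv(-)^{\nu-2}$. The words $u{+}{-}$ and $u{-}{+}$ are one and two exchanges away from the word of $E'$. The word $u{+}{+}$ is three exchanges away from the word $(-)^{\nu-4}{+}{-}{+}{-}$ of $E_5$, and $5\in\mathcal K$. Hence

$$\varepsilon(u{-}{-})=\varepsilon(u{-}{+})=\sigma,\qquad\varepsilon(u{+}{-})=\varepsilon(u{+}{+})=-\sigma .$$

Take $P=0$ in (5), and let $R$ be the compression of $R_P$ to the copy of $\mathcal S^2$ in the last two rows and columns. For every $U\in\mathcal S^2$ of rank one, these four signs say that

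$$\langle U,RU\rangle>0,\qquad\det(R|_{U^\perp})<0,\qquad\det R<0 .$$

By Cramer's rule, $\langle U,R^{-1}U\rangle=\|U\|^2\det(R|_{U^\perp})/\det R>0$. This contradicts Lemma 11. Thus $\kappa=1$, and (a) follows as before. Q.E.D.

**Remark.** The numbers in Theorem 12 are principal minors of the linearized operator of [9], up to a common positive factor. Let $\mathcal A_{Z^*}$ multiply the entries $(i,j)$ and $(j,i)$, for $(i,j)\in\alpha\times\gamma$, by $|\lambda_j|/\lambda_i$, and annihilate all other entries. If $V$ is an orthogonal projector, then $\delta(V)$ is $\prod_{\alpha\times\gamma}u_{ij}$ times the determinant of the compression of $JF(X^*)+\mathcal A_{Z^*}$ to

$$\{H\in\mathcal S^n: H_{\gamma\gamma}=0,\ H_{\beta\gamma}=0,\ H_{\beta\beta}\in\mathrm{range}\,V\}.$$

In particular, let $X^*=F(X^*)=0$, and list the entries of a symmetric matrix by antidiagonals. Then $X^*$ is strongly stable if and only if, in every orthonormal basis of $\Re^n$, the leading principal minors of $JF(0)$ that end with a full antidiagonal are positive. No symmetry of $JF(0)$ is required.

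### 5.2 Lower bounds

The following construction produces a monotone problem whose determinant function has prescribed zeros.

**Lemma 13** Let $(U,W)\ne(0,0)$ belong to $\mathcal G(P)$ for a staircase projector $P$. There is a monotone affine SDCP of order $\nu+1$ with a solution at which $|\beta|=\nu$, such that $\delta\ge0$ on $\mathcal V$ and, for $V\in\mathcal V$,

$$\delta(V)=0\iff(U,W)\in\mathcal G(V).$$

Consequently, every test family contains a $V$ with $(U,W)\in\mathcal G(V)$.

**Proof.** Note that $\langle U,W\rangle=0$. Write $(t,z,Y)$ for the matrix $\begin{bmatrix}t&z^T\\ z&Y\end{bmatrix}\in\mathcal S^{\nu+1}$, and define

$$M(t,z,Y)\equiv\big(\langle U,tU-Y\rangle-\langle W,Y\rangle,\ z,\ Y-tU+tW\big).$$

Then

$$\langle(t,z,Y),M(t,z,Y)\rangle=\|Y-tU\|^2+2\|z\|^2. \tag{9}$$

Let $X^*\equiv(1,0,0)$ and $F(X)\equiv M(X-X^*)$. Here $Z^*=X^*$ and $\hat V(t,z,H)=(t,z,VH)$.

A matrix $(t,z,H)$ lies in the kernel of $M\hat V+I-\hat V$ if and only if $M(t,z,VH)=(0,0,VH-H)$. By (2) and (9), this forces $z=0$ and $VH=tU$, and then $VH-H=tW$. Conversely, these three equations put $(t,z,H)$ in the kernel. They imply $H=t(U-W)$, so a nonzero solution has $t\ne0$. This proves the stated equivalence.

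For $0<\rho\le1$, the operator $M_\rho\equiv(1-\rho)M+\rho I$ is positive definite. By (2), $M_\rho\hat V+I-\hat V$ is nonsingular. Its determinant is one at $\rho=1$, so $\delta(V)\ge0$ by continuity.

Since $\delta(P)=0$, the solution $X^*$ is not strongly stable. A test family must therefore contain a zero of $\delta$. Q.E.D.

For $0\le r\le\nu$, define

$$d_r\equiv2r(\nu-r)-\min\{r,\nu-r\}=\binom{\nu}{2}-\binom{|\nu-2r|}{2}.$$

**Theorem 14** Let $\nu\ge1$, and let $\mathcal T$ be a test family.

(a) $\mathcal T$ contains $0$, $I$, and every staircase projector of the two alternating words.

(b) For each $r$, the set $\mathcal T\cap\mathcal V_r$ is nonempty and has Hausdorff dimension at least $d_r$.

(c) If $\mathcal T$ consists of staircase projectors, then for each $r$ it meets the orbit of a spread word of weight $r$.

**Proof.** For $1\le\ell\le\nu$, let $H_\ell\in\mathcal S^\nu$ have ones at $(i,i+1)$ and $(i+1,i)$ for $i<\ell$, ones at $(i,i)$ for $i\ge\ell$, and zeros elsewhere.

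*Alternating words.* Let $s$ be alternating, $U\equiv P(s,I)H_\nu$, and $W\equiv U-H_\nu$. We claim that $P(s,I)$ is the only $V\in\mathcal V$ with $(U,W)\in\mathcal G(V)$, that is, with $VH_\nu=U$.

Write such a $V$ as a limit of operators (1) with $|\theta_1|\ge\dots\ge|\theta_\nu|$. Passing to a subsequence, we may assume that the signs of $\theta$ form a fixed word $s'$, and that the matrices in (1) converge to some $Q$ and $\Gamma$. For $i\le j$, we have $\Gamma_{ij}\ge1/2$ if $s'_i=+$, and $\Gamma_{ij}\le1/2$ if $s'_i=-$. With $\tilde H\equiv Q^TH_\nu Q$,

$$0=\langle U,W\rangle=-\sum_{i,j}\Gamma_{ij}(1-\Gamma_{ij})\tilde H_{ij}^2 .$$

So $\Gamma_{ij}\in\{0,1\}$ wherever $\tilde H_{ij}\ne0$, and therefore $U=P(s',Q)H_\nu$. In particular, $Wq_1=0$ if $s'_1=+$, and $Uq_1=0$ if $s'_1=-$.

If $s_1=+$, then $U$ is nonsingular and $\ker W$ is spanned by $e_1$. If $s_1=-$, the same holds with $U$ and $W$ interchanged. In both cases $s'_1=s_1$ and $q_1=\pm e_1$. Deleting the first row and column leaves a pair of the same kind. By induction, $s'=s$ and $Q$ is diagonal.

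It follows that $\tilde H_{i,i+1}\ne0$, so $\Gamma_{i,i+1}\in\{0,1\}$ for all $i<\nu$. Since $s_i\ne s_{i+1}$, this means that $|\theta_{i+1}|/|\theta_i|\to0$ along the sequence. Hence $V=P(s,I)$, as claimed.

By orthogonal congruence and Lemma 13, $\mathcal T\supseteq\mathcal P(s)$. The argument also shows that $P(s,Q)=P(s,I)$ only for diagonal $Q$, so $\dim\mathcal P(s)=\binom\nu2$. This proves (b) and (c) when $r=\nu/2$.

*Other weights.* We use only the last assertion of Lemma 13. That property of $\mathcal T$ is preserved by the map $V\mapsto I-V$, which interchanges the two letters, sends $\mathcal V_r$ onto $\mathcal V_{\nu-r}$, and replaces $(U,W)$ by $(-W,-U)$. We may therefore assume that $r<\nu/2$.

Let $\ell\equiv2r+1$, $m\equiv\nu-\ell$, and $s\equiv(-+)^r(-)^{\nu-2r}$. Put $U\equiv P(s,I)H_\ell$ and $W\equiv U-H_\ell$. Explicitly,

$$U=\sum_{j=1}^re_{2j}\vee e_{2j+1},\qquad W=-\sum_{j=1}^re_{2j-1}\vee e_{2j}-\sum_{i\ge\ell}e_ie_i^T .$$

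Let $\mathcal O\equiv\{g\cdot(U,W):g\text{ nonsingular}\}$. By Lemmas 5 and 13, every pair $(U',W')\in\mathcal O$ lies in $\mathcal G(V)$ for some $V\in\mathcal T$.

Such a $V$ has weight $r$. Indeed, if its weight is $r'$, then (1) shows that the quadratic forms of $U'$ and $W'$ vanish on subspaces of dimensions $\nu-r'$ and $r'$, respectively. Since $U'$ has $r$ positive eigenvalues, $r'\ge r$. Since $W'$ has $\nu-r$ negative eigenvalues, $r'\le r$. Hence $\mathcal O$ lies in the image of $(\mathcal T\cap\mathcal V_r)\times\mathcal S^\nu$ under the locally Lipschitz map $(V,H)\mapsto(VH,VH-H)$. So $\mathcal T\cap\mathcal V_r$ is nonempty, and

$$\dim(\mathcal T\cap\mathcal V_r)\ \ge\ \dim\mathcal O-\nu(\nu+1)/2. \tag{10}$$

To bound $\dim\mathcal O$, write $U=\mathrm{diag}(U_1,0)$ and $W=\mathrm{diag}(W_1,-I_m)$, with first blocks of order $\ell$, and put $K\equiv U_1W_1$. By (4), $K_{ij}\ne0$ implies $\omega_i>\omega_j$, so $K$ is nilpotent. Since $W_1$ is nonsingular and $U_1$ has rank $\ell-1$, the matrix $K$ has a single Jordan block.

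An element $\xi$ of the Lie algebra of the stabilizer of $(U,W)$ satisfies

$$\xi U+U\xi^T=0,\qquad\xi^TW+W\xi=0,$$

and hence commutes with $UW=\mathrm{diag}(K,0)$. Its block $\xi_{11}$ is thus a polynomial in $K$, which makes $W_1\xi_{11}$ symmetric. This matrix is also skew-symmetric, so $\xi_{11}=0$. The $m$ columns of $\xi_{12}$ lie in the line $\ker K$, the block $\xi_{21}$ is determined by $\xi_{12}$, and $\xi_{22}$ is skew-symmetric. The stabilizer therefore has dimension at most $m+\binom m2=\binom{\nu-2r}2$. Thus $\dim\mathcal O\ge\nu^2-\binom{\nu-2r}{2}$, and (10) gives (b). Since $\mathcal V_0=\{0\}$ and $\mathcal V_\nu=\{I\}$, the proof of (a) is also complete.

For (c), let $(U,W)\in\mathcal G(P(s',Q))$, and let $\omega$ correspond to $s'$ as in (4). We know that $s'$ has weight $r$. The product $W(UW)^{2r}$ is nonzero because $K^{\ell-1}\ne0$. Expanding a nonzero entry of this product in the basis $Q$ gives a chain

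$$\omega_{i_0}<-\omega_{i_1}<\omega_{i_2}<\dots<-\omega_{i_{4r+1}} .$$

List the $2\nu$ numbers $\pm\omega_i$ in increasing order, marking each $\omega_i$ by $-$ and each $-\omega_i$ by $+$. The marks spell $s'_1\cdots s'_\nu(-s'_\nu)\cdots(-s'_1)$, which has twice as many runs as $s'$. The chain shows that it has at least $4r+2$ runs. So $s'$ has $r$ plus signs and at least $2r+1$ runs, which means that it is spread. Q.E.D.

**Remark.** Retaining the index condition of [9] does not weaken these bounds for the weights $0<r<\nu$. In the pairs used for those weights, $U$ or $W$ is indefinite. By monotonicity and (9), any solution of the problem in Lemma 13 has the form $X^*+(t,0,tU)$ with both $tU$ and $tW$ positive semidefinite, so $t=0$. Hence $X^*$ is the only solution along the entire homotopy $M_\rho$, $0\le\rho\le1$. The normal map therefore has index one, in agreement with the sign of every nonzero value of $\delta$ on $\mathcal V$.

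Combining the upper and lower bounds gives our main result.

**Theorem 15** Let $\nu\ge1$.

(a) The least number of orbits whose union is a test family is $2\lfloor\nu/2\rfloor+2$ if $\nu\ne3$, and five if $\nu=3$.

(b) The least Hausdorff dimension of $\mathcal T\cap\mathcal V_r$ over all test families $\mathcal T$ is $d_r$. One test family attains this value for all $r$ at once.

(c) The intersection of all test families consists exactly of $0$, $I$, and the staircase projectors of the two alternating words.

**Proof.** (a) By Theorem 14, an orbit is needed for each of the $\nu+1$ weights. If $\nu$ is even, both alternating orbits are needed. They have the same weight, and they are distinct because their projectors have different ranks. This gives the lower bound $2\lfloor\nu/2\rfloor+2$. It is attained by Theorem 12(c) for $\nu\le2$, where $2\in\mathcal K$, and by Theorem 12(d) for $\nu\ge4$.

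For $\nu=3$, Theorem 12(c) shows that five orbits suffice. By Theorem 14(a), a test family of four orbits would consist of $0$, $I$, $\mathcal P({-}{+}{-})$, and $\mathcal P({+}{-}{+})$. These projectors have ranks $0$, $6$, $2$, and $4$. For $F(X)=-X$ on $\mathcal S^3$ and $X^*=0$, we have $\delta(P)=(-1)^{\mathrm{rank}\,P}$ at every staircase projector $P$. So $\delta=1$ on the four orbits, whereas $\delta(E_2(I))=-1$ and $X^*$ is not strongly stable.

(b) Take the test family of Theorem 12(c). The word (8) begins with $|\nu-2r|$ equal letters, so by (P1) its orbit has dimension at most $d_r$. The reverse inequality is Theorem 14(b).

(c) One inclusion is Theorem 14(a). Let $V\in\mathcal V_r$ be none of the listed operators, so that $0<r<\nu$. We show that $\mathcal V\setminus\{V\}$ is a test family.

If $|\nu-2r|\le1$, the spread words of weight $r$ are alternating, and their orbits avoid $V$. Otherwise, there are two spread words of weight $r$ that differ by one adjacent exchange. Their projectors have different ranks, so one of their orbits avoids $V$. In either case there is a complete set of words whose orbits avoid $V$.

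If $\delta$ has a constant nonzero sign on $\mathcal V\setminus\{V\}$, Proposition 10 therefore applies. The orbits of $E_2$ and $E_3$ are infinite, so each contains an operator other than $V$, and hence $\kappa=1$. Proposition 3 now gives strong stability. Q.E.D.

## 6 Conclusion

We have determined how far the determinant criterion of Pang, Sun, and Sun can be reduced by discarding Jacobians. For a continuously differentiable complementarity problem on the real semidefinite cone, a single chain of $2\lfloor\nu/2\rfloor+2$ principal minors (five when $\nu=3$), examined in every orthonormal basis, decides strong stability. No test with fewer orbits is valid for all such problems.

The reduction does not make the criterion finite: for $\nu\ge2$, every test family contains two manifolds of dimension $\nu(\nu-1)/2$. Our proof of Lemma 6 uses the fact that each off-diagonal entry is a single real number. We make no claim for Hermitian matrices or for Lorentz cones of higher dimension.

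## References

[1] Z.X. Chan and D. Sun. Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. *SIAM Journal on Optimization* 19 (2008) 370–396.

[2] L. Chen, R. Chen, D. Sun, and L. Zhang. Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. arXiv:2408.08232.

[3] R.W. Cottle, J.S. Pang, and R.E. Stone. *The Linear Complementarity Problem*, Academic Press (Boston 1992).

[4] C. Ding, D. Sun, and J.J. Ye. First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. *Mathematical Programming* 147 (2014) 539–579.

[5] M.S. Gowda, R. Sznajder, and J. Tao. Some P-properties for linear transformations on Euclidean Jordan algebras. *Linear Algebra and its Applications* 393 (2004) 203–232.

[6] M. Kojima. Strongly stable stationary solutions in nonlinear programs. In S.M. Robinson, editor, *Analysis and Computation of Fixed Points*, Academic Press (New York 1980) pp. 93–138.

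[7] B. Kostant and S. Rallis. Orbits and representations associated with symmetric spaces. *American Journal of Mathematics* 93 (1971) 753–809.

[8] J. Ma and D. Sun. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (version of August 2026).

[9] J.S. Pang, D. Sun, and J. Sun. Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. *Mathematics of Operations Research* 28 (2003) 39–63. Statements are cited by their numbers in the revision of October 12, 2002.

[10] S.M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research* 5 (1980) 43–62.

[11] S.M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research* 17 (1992) 691–714.

[12] D. Sun. The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. *Mathematics of Operations Research* 31 (2006) 761–776.

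[13] W.H. Yang and X. Yuan. The GUS-property of second-order cone linear complementarity problems. *Mathematical Programming* 141 (2013) 295–317.
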